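# Sharp Thresholds for Robust Sets of Percentile Triples in Multi-Quantile Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Multi-Quantile estimator of the shape parameter $\xi$ of a Generalized Extreme Value (GEV) distribution combines $m$ three-quantile estimators built on $n$ percentiles. The set of triples is *robust* if the asymptotic covariance matrix of these estimators is invertible for every $\xi$. We determine how many triples can be drawn at random before robustness is lost. The threshold is $m=0.9179\ldots n$. Below it, a single draw is, with high probability, robust for all grids of percentiles at once. The result depends on the percentiles being attached to their labels in a prescribed order: if every order is allowed, the threshold drops to $0.8184\ldots n$. We also prove that random triples match the accuracy of all $\binom n3$ triples as soon as every percentile has been used.

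## 1. Introduction

The GEV distribution $G_\theta$, $\theta=(\xi,\mu,\sigma)$, is the standard model for maxima of long i.i.d. sequences. Its $q$-quantile is $\mu+\sigma Q_\xi(u)$, where
$$u=-\log(-\log q),\qquad Q_\xi(u)=\int_0^u e^{\xi s}\,ds .$$
Any three quantiles determine $\xi$. Estimators based on this principle go back to Pickands (1975) and Castillo and Hadi (1997).

Lin, Kong and Azencott (2024) average $m$ three-quantile estimators, with weights obtained by inverting their asymptotic covariance matrix $\Lambda(\xi)$. Since $\xi$ is unknown, they need a *robust* set of triples, meaning that $\Lambda(\xi)$ is invertible for all $\xi$. They conjecture that $m$ random triples among $m+1$ equidistant percentiles are robust with high probability. A dimension count shows that this never happens (Corollary 2.2). We therefore ask: **how many random triples can $n$ percentiles support?**

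This is a question about the rank of a sparse random matrix. Its entries depend on the triples drawn, and the rank must stay full along a continuum of parameter values. The closest rigorous results are the following.

1. **Sparse random matrices.** Random rows with three ones over $\mathbb F_2$ are independent up to density $c_*=0.9179\ldots$ (Dubois and Mandler, 2002). The asymptotic rank over any field is known (Coja-Oghlan et al., 2019), but *for nonzero entries assigned independently of the support*.
2. **Generic rigidity.** Whiteley (1989) characterized the independence of constraints such as ours by a counting condition. Sharp thresholds for random bar frameworks are due to Kasiviswanathan, Moore and Theran (2011) and Peled (2026). These results concern *algebraically independent coordinates*.
3. **Non-generic rigidity.** Montgomery, Nenadov, Portier and Szabó (2024) proved a hitting time theorem for distance constraints that holds for all configurations on a line. In the sparse regime they separate generic from non-generic behavior, but *without locating the non-generic threshold*.

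In this paper we prove that the robustness threshold is $c_*$, *simultaneously for every increasing vector of quantiles* (Theorem 5.1). For vectors with distinct coordinates in arbitrary order, the threshold is the smaller constant $c_0=0.8184\ldots$ (Theorem 6.1). Between the two constants, singular configurations exist, but they occupy a vanishing proportion of the $n!$ orderings.

Section 2 reduces robustness to linear algebra. Sections 3 and 4 give a deterministic bound on the number of singular orderings. Sections 5 and 6 establish the two thresholds, and Section 7 studies accuracy. Routine probability estimates are in the Appendix.

## 2. Covariance matrix of three-quantile estimators

Fix percentiles $0<q_1<\dots<q_n<1$ and put $u_i=-\log(-\log q_i)$. Let $\hat T_i$ be the empirical $q_i$-quantile of $N$ observations from $G_\theta$. For a triple $e=\{i<j<k\}\subset[n]$, the three-quantile estimator $\hat\xi_e$ solves
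$$R_e(\hat\xi_e)=\frac{\hat T_k-\hat T_j}{\hat T_j-\hat T_i},\qquad R_e(\xi)=\frac{\int_{u_j}^{u_k}e^{\xi s}ds}{\int_{u_i}^{u_j}e^{\xi s}ds}.$$
For a set $M$ of $m$ triples, $\Lambda(\xi)$ is the covariance matrix of the Gaussian limit of $\sqrt N(\hat\xi_e-\xi)_{e\in M}$.

For $x\in\mathbb R^n$, let $A_e(x)$ be the row vector with entries $x_k-x_j$, $x_i-x_k$, $x_j-x_i$ in positions $i,j,k$, and zeros elsewhere. Thus
$$A_e(x)\,y=(x_j-x_i)(y_k-y_i)-(x_k-x_i)(y_j-y_i). \tag{1}$$
This vanishes exactly when the three points $(x_v,y_v)$, $v\in e$, are collinear. Let $A_M(x)$ be the matrix with rows $A_e(x)$, $e\in M$.

**Theorem 2.1.** *Let $x(\xi)=(Q_\xi(u_i))_{i\le n}$ and $A=A_M(x(\xi))$. Then $\Lambda(\xi)=DA\Sigma A^*D$, where $D$ is a positive diagonal matrix and $\Sigma$ is positive definite. In particular $\operatorname{rank}\Lambda(\xi)=\operatorname{rank}A$.*

*Proof.* By invariance we may take $\mu=0$ and $\sigma=1$. Let $g$ be the density. The empirical quantiles have asymptotic covariance
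$$\Sigma_{ij}=\frac{\min(q_i,q_j)-q_iq_j}{g(x_i)g(x_j)},$$
which is positive definite. The derivative of $\log R_e$ is the mean of a density on $(u_j,u_k)$ minus the mean of a density on $(u_i,u_j)$, so $R_e'>0$. The gradient of $(x_k-x_j)/(x_j-x_i)$ is $A_e(x)/(x_j-x_i)^2$. The delta method concludes the proof. ∎

**Corollary 2.2.** *A robust set has at most $n-2$ triples. In particular, $m$ triples among $m+1$ percentiles are never robust.*

*Proof.* The kernel of $A_M(x)$ contains $\mathbf 1$ and $x$. ∎

**Definition 2.3.** The set $M$ is *universally robust* if the rows of $A_M(x)$ are independent whenever $x_1<\dots<x_n$.

Since $x(0)=u$, this is equivalent to robustness for every grid $q_1<\dots<q_n$.

**Example 2.4.** At $x=(1,\dots,6)$ one has $A_{123}-A_{145}+A_{246}-A_{356}=0$. Exchanging the labels 4 and 5 gives the set $\{123,145,256,346\}$, which is universally robust. Indeed, every index lies in two triples, so a relation must have four nonzero coefficients $w_1,\dots,w_4$. Each row has signs $(+,-,+)$. Columns 1, 2 and 5 then force $w_1w_2<0$, $w_1w_3>0$ and $w_2w_3>0$, which is impossible.

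## 3. Dimension of the set of singular configurations

### 3.1. Surplus and stopping sets

For a set $F$ of triples, let $V(F)$ be the set of indices it covers. Its *surplus* is $\operatorname{sur}(F)=|V(F)|-|F|$. A nonempty $F$ is a *stopping set* if every index of $V(F)$ lies in at least two triples of $F$. We say that $x$ is *proper* for $M$ if its coordinates are distinct on each triple of $M$. We use two elementary facts.

**(F1)** If $x$ is proper, the support of any nontrivial relation between the rows of $A_M(x)$ is a stopping set.

**(F2)** Suppose every stopping set in $M$ has surplus at least $s\ge2$. Then every nonempty $F\subset M$ has surplus at least 2. If $F$ contains a stopping set, its surplus is at least $s$.

Fact (F1) holds because each row has three nonzero entries. For (F2), repeatedly delete a triple containing an index that lies in no other remaining triple. The surplus never increases, and one reaches a single triple or a stopping set. No triple of a stopping set is ever deleted.

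The next lemma is a form of the theorem of Whiteley (1989). We include a proof.

**Lemma 3.1.** *Let $F$ be a set of triples and $W\subset[n]$. Assume that every nonempty $F'\subset F$ satisfies $\operatorname{sur}(F')\ge2$ and $|V(F')\cap W|\ge|F'|$. If the $x_v$, $v\in V(F)$, are algebraically independent over $\mathbb Q$, then the columns of $A_F(x)$ indexed by $W$ have rank $|F|$.*

*Proof.* The minors are integer polynomials in $x$, so it suffices to find one real $x$ with this property. Let $\Gamma$ be the $F\times[n]$ matrix with algebraically independent entries at the positions $(e,v)$, $v\in e$, and zeros elsewhere. By Hall's theorem, its columns in $W$ have rank $|F|$. So do its columns outside any given pair of indices.

Hence $\ker\Gamma$ projects onto every pair of coordinates. We can therefore choose $a,b\in\ker\Gamma$ with $a_i\neq0$ and $a_ib_j\ne a_jb_i$ for all $i\ne j$. The numbers $x_i=b_i/a_i$ are distinct. Row $e$ of $\Gamma\operatorname{diag}(a)$ is nonzero, supported on $e$, and orthogonal to $\mathbf 1$ and $x$. It is thus a nonzero multiple of $A_e(x)$. ∎

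### 3.2. Surplus forces high codimension

We say that $M$ has *property $(s,t)$*, where $s\ge2$ and $t\ge0$ is an integer, if:

- every stopping set in $M$ has surplus at least $s$;
- every set of at most $t$ indices meets fewer than $s/3$ triples of $M$.

Let $Z(M)$ be the set of proper $x\in\mathbb R^n$ at which the rows of $A_M(x)$ are dependent.

**Theorem 3.2.** *If $M$ has property $(s,t)$ and $x\in Z(M)$, then the field $\mathbb Q(x_1,\dots,x_n)$ has transcendence degree less than $n-t$.*

*Proof.* Otherwise the coordinates of $x$ are algebraically independent outside a set $B$ of at most $t$ indices. Let $U_0$ be the union of the triples meeting $B$, so that $|U_0|<s$. Write $M[U]$ for the set of triples of $M$ contained in $U$. Choose $U\supset U_0$ minimizing $|U|-|M[U]|$.

We have
$$\operatorname{sur}(M[U])\le|U|-|M[U]|\le|U_0|<s .$$
By (F2), $M[U]$ contains no stopping set. By (F1), its rows are independent.

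The triples of $F=M\setminus M[U]$ avoid $B$. For $F'\subset F$, comparing $U$ with $U\cup V(F')$ gives $|V(F')\setminus U|\ge|F'|$. By (F2) and Lemma 3.1, the rows of $F$ are independent on the columns outside $U$. The rows of $M[U]$ vanish on these columns. Hence all rows of $A_M(x)$ are independent, a contradiction. ∎

## 4. Counting singular orderings

A permutation $\pi$ of $[n]$ is *singular* for $M$ if some $x\in Z(M)$ satisfies $x_{\pi(1)}<\dots<x_{\pi(n)}$. Thus $M$ is universally robust exactly when the identity is not singular.

We use the bound of Milnor (1964): a subset of $\mathbb R^k$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components. The perturbation argument below follows the classical method for counting sign patterns on a variety (Basu, Pollack and Roy, 1996). The principle that slack in a Hall-type condition makes rank failure very rare also appears, with a different proof, for Reed–Solomon codes (Alrabiah et al., 2023).

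**Theorem 4.1.** *If $M$ has property $(s,t)$, the proportion of singular permutations is at most $486^n/t!$.*

*Proof.* The set $Z=Z(M)$ is the projection of the subset of $\mathbb R^{n+4m}$ defined by
$$wA_M(x)=0,\qquad |w|^2=1,\qquad z_{e,ij}\,(x_i-x_j)=1\quad(e\in M,\ i<j\text{ in }e).$$
These equations are quadratic, and $m\le n$ by (F2). So for every affine subspace $H$, the set $Z\cap H$ has at most $3^{5n}$ components.

Pick a witness in $Z$ for each singular permutation. Choose algebraically independent numbers $\varepsilon_{ij}>0$, one for each ordered pair $i\ne j$, smaller than every gap between coordinates of every witness. Put
$$P_\pi=\{x:\ x_{\pi(r+1)}-x_{\pi(r)}\ge\varepsilon_{\pi(r)\pi(r+1)}\ \text{ for }1\le r<n\}.$$
These closed polyhedra are pairwise disjoint, and $P_\pi$ meets $Z$ when $\pi$ is singular.

For such a $\pi$, choose $x\in Z\cap P_\pi$ with as many tight constraints as possible. Let $I$ be the set of ordered pairs indexing these constraints, and set
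$$H_I=\{y:\ y_j-y_i=\varepsilon_{ij}\text{ for }(i,j)\in I\}.$$
The numbers $\varepsilon_{ij}$, $(i,j)\in I$, belong to $\mathbb Q(x)$. Theorem 3.2 therefore gives $|I|<n-t$.

The nonempty set $Z\cap H_I\cap P_\pi$ is closed in $Z\cap H_I$. It is also open there, since by maximality no further constraint is tight at any of its points. It thus contains a component of $Z\cap H_I$, and this component determines $\pi$.

It remains to count the possible sets $I$. If $|I|=k$, its pairs split $[n]$ into $n-k$ directed paths, some possibly reduced to one point. There are $\binom{n-1}{k}n!/(n-k)!$ such splittings. The number of singular permutations is therefore at most
$$3^{5n}\sum_{k<n-t}\binom{n-1}{k}\frac{n!}{(n-k)!}\le 486^n\,\frac{n!}{t!}.\qquad∎$$

## 5. Robustness of random sets of percentile triples

List all triples of $[n]$ in uniformly random order, and let $M_{n,m}$ consist of the first $m$. We write *whp* for "with probability tending to 1 as $n\to\infty$". Among $n\log n$ independent uniform triples there is whp no repetition, so in the proofs we may draw the triples independently.

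Let $\lambda_*>0$ solve $\lambda(e^\lambda-1)=3(e^\lambda-1-\lambda)$, and define
$$c_*=\frac{\lambda_*}{3(1-e^{-\lambda_*})^2}=0.9179\ldots,\qquad c_0=\min_{\lambda>0}\frac{\lambda}{3(1-e^{-\lambda})^2}=0.8184\ldots$$
We rely on two published results about $M=M_{n,\lfloor cn\rfloor}$.

**(R1)** If $c<c_*$, whp every nonempty subset of $M$ has positive surplus. If $c>c_*$, whp some subset has negative surplus. See Fountoulakis and Panagiotou (2012, Theorems 2.2 and 2.3 of the arXiv version), and also Frieze and Melsted (2012).

**(R2)** If $c<c_0$, whp $M$ contains no stopping set. If $c>c_0$, whp it contains one. This is the threshold for the 2-core (Molloy, 2005).

**Theorem 5.1 (Robustness threshold).** *Let $M=M_{n,\lfloor cn\rfloor}$.*

1. *If $c<c_*$, then whp $\Lambda(\xi)$ is invertible for every grid $q_1<\dots<q_n$ and every $\xi\in\mathbb R$.*
2. *If $c>c_*$, then whp $\Lambda(\xi)$ is singular for every grid and every $\xi\in\mathbb R$.*

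*Proof.* A subset with negative surplus has more rows than nonzero columns. Part 2 thus follows from (R1) and Theorem 2.1.

Let $c<c_*$, and let $\delta$ be the constant of Lemma A.1. By part (a) of that lemma, whp every stopping set covers at least $\delta n$ indices. Fix $\gamma>0$ with $c+\gamma<c_*$, and put $\varepsilon=\gamma\delta^3/2$.

We first show that whp every stopping set has surplus at least $\varepsilon n$. We do so by adding random triples, as in Kasiviswanathan, Moore and Theran (2011). Suppose $M$ contains a set $F$ with $|V(F)|\ge\delta n$ and $\operatorname{sur}(F)<\varepsilon n$. Draw $\lfloor\gamma n\rfloor$ further triples. The number that fall inside $V(F)$ is binomial with mean at least $(2-o(1))\varepsilon n$. With conditional probability $1-o(1)$ they create a set of negative surplus. By (R1) at density $c+\gamma$, such an $F$ exists with probability $o(1)$.

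Lemma A.1(b) now provides $\alpha>0$ such that whp $M$ has property $(\varepsilon n,\lfloor\alpha n\rfloor)$. This property and the law of $M$ are both invariant under relabeling. Given the property, every permutation therefore has the same probability of being singular. By Theorem 4.1, the identity is singular with conditional probability at most $486^n/\lfloor\alpha n\rfloor!$, which tends to 0. ∎

## 6. Robustness when the order of the percentiles is free

**Theorem 6.1 (Threshold without order).** *Let $M=M_{n,\lfloor cn\rfloor}$.*

1. *If $c<c_0$, then whp the rows of $A_M(x)$ are independent for every $x\in\mathbb R^n$ with distinct coordinates.*
2. *If $c>c_0$, then whp they are dependent for some $x\in\mathbb R^n$ with distinct coordinates.*

After an affine change, any $x$ with distinct coordinates is a vector of quantiles of a given $G_\theta$. So for $c_0<c<c_*$, whp $M$ is universally robust, and yet for each $\xi$ some non-monotone assignment of distinct percentiles makes $\Lambda(\xi)$ singular.

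Part 1 follows from (F1) and (R2). For part 2 we fix the coefficients of the relation and solve for $x$.

### 6.1. A skew-symmetric form

Fix algebraically independent real numbers $w_e$, one for each triple of $[n]$. For a set $F$ of triples with $V=V(F)$, define on $\mathbb R^V$
$$\Omega_F(x,y)=\sum_{e\in F}w_e\,A_e(x)\,y .$$
By (1), this bilinear form is skew-symmetric. It is the form that detects spanning hypertrees (Lovász, 1979; Masbaum and Vaintrob, 2002). A vector $x$ lies in its kernel exactly when $wA_F(x)=0$. Since the weights are generic, adding triples inside $V$ cannot lower the rank of a submatrix of $\Omega_F$, or of its restriction to a rational subspace.

A *cycle* of $F$ is a cycle in the bipartite incidence graph between indices and triples. Take $\delta$ from Lemma A.1(a), and take $\alpha$ from Lemma A.1(b) with $\beta=\delta$. For $L\ge100$, call a stopping set $F$ *$L$-sparse* if:

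- (i) every subset of $F$ has nonnegative surplus;
- (ii) $F$ has no cycle with at most $L$ triples;
- (iii) every $E\subset F$ with $|E|\le\delta n$ satisfies $|V(E)|\ge1.98|E|$;
- (iv) every set of at most $\alpha n$ indices meets at most $\delta n$ triples of $F$.

**Lemma 6.2.** *If $F$ is $L$-sparse, then $\operatorname{rank}\Omega_F\ge|V|-2n/L$.*

*Proof.* Join two indices of $V$ when they share a triple of $F$. Remove any set $C\subset V$ from this graph. For each remaining component $X$, let $F_X$ be the set of triples meeting $X$. These sets are disjoint.

If $|X|\le L$, the incidence graph between $X$ and $F_X$ is a tree, by (ii). It has $|X|+|F_X|-1\ge2|X|$ edges, so $|F_X|\ge|X|+1$. Applying (i) to the union of these $F_X$ shows that there are at most $|C|$ such components. There are thus at most $|C|+n/L$ components in all. By the Tutte–Berge formula, the graph has a matching that misses at most $n/L$ indices.

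Choose a triple of $F$ containing each matched pair. These triples are distinct. In their incidence graph, a component with $k$ triples has $3k$ edges and at least $2k$ indices. It therefore contains at most one cycle, and contains none unless $k>L$. Deleting one triple from each cycle leaves an acyclic set $F'$ with $|F'|\ge|V|/2-n/L$.

By acyclicity, the $2|F'|$ linear forms $x_j-x_i$ and $x_k-x_i$, for $\{i<j<k\}\in F'$, are independent. By (1), $\Omega_{F'}$ has rank $2|F'|$, and the rank of $\Omega_F$ is at least as large. ∎

**Lemma 6.3.** *Let $F$ be $L$-sparse and let $J\subset V$ be a pair. If $y\in\mathbb R^V$ is nonzero and $wA_F(y)$ vanishes outside $J$, then $y$ has more than $\alpha n$ nonzero coordinates.*

*Proof.* Suppose the support $S$ of $y$ has at most $\alpha n$ elements. Let $E$ be the set of triples of $F$ meeting $S$. By (iv), its size $t$ satisfies $1\le t\le\delta n$. For each $v\notin J$,
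$$\sum_{e=\{v,a,b\}\in E}\pm w_e\,(y_a-y_b)=0. \tag{2}$$
Let $n_1,n_2,n_3$ count the indices lying in one, two, and at least three triples of $E$. Counting incidences gives
$$n_1-n_3\ge2|V(E)|-3t. \tag{3}$$

Call the indices of the first kind *leaves*. No leaf belongs to $S$, because $F$ is a stopping set. If a triple $\{v,a,b\}\in E$ has a leaf $v\notin J$, then (2) gives $y_a=y_b\ne0$. So $v$ is its only leaf. Call such a triple *plain*, and let $p$ be the number of plain triples. Then $n_1-2\le p\le t$.

If $t\le100$, then $E$ is acyclic and $|V(E)|\ge2t+1$. By (3), $n_1\ge t+2$, so every triple is plain. But then $n_1=t$, a contradiction.

If $t>100$, then (iii) and (3) give $(t-p)+n_3\le0.04t+2$. Also $n_2\ge0.98t-2-n_3$. The number of indices outside $J$ that lie in exactly two triples of $E$, both plain, is at least
$$n_2-3(t-p)-2\ge0.86t-10>0 .$$
At such an index $a$ we have $y_a\ne0$, and (2) reads $(\pm w_e\pm w_f)\,y_a=0$. This contradicts the choice of the weights. ∎

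Both lemmas are lower bounds on ranks of submatrices of $\Omega_F$. Their conclusions therefore persist when arbitrary triples inside $V$ are added to $F$.

### 6.2. Proof of Theorem 6.1, part 2

By monotonicity we may assume $c<c_*$. Fix $c_0<c'<c_1<c_2<c$, and put
$$\gamma=c-c_2,\qquad L=\max\{100,\lceil2/(\gamma\alpha^3)\rceil\}.$$
Let $M_1\subset M_2\subset M$ be the sets drawn at densities $c_1,c_2,c$. Call a cycle *short* if it has at most $L$ triples.

*Step 1: whp $M_1$ contains a stopping set $F_1$ without short cycles.* Keep each triple of $M_1$ independently with probability $c'/c_1$. By (R2), whp the result contains a stopping set. If $M_1$ has at most $K$ short cycles, all of them are destroyed with conditional probability at least $(1-c'/c_1)^K$. So for fixed $K$, the probability that $M_1$ has at most $K$ short cycles and contains no such $F_1$ is $o(1)$. By Lemma A.1(c), we conclude on letting $K\to\infty$.

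*Step 2: whp $M_2$ contains an $L$-sparse stopping set $F$ with $|V(F)|$ even.* Whp $|V(F_1)|\ge\delta n$. Whp $M_1$ also leaves at least $n/25$ indices uncovered, since $e^{-3c_1}>1/25$.

Each uncovered index has probability bounded away from zero of lying in two triples of $M_2\setminus M_1$ whose other indices are in $V(F_1)$. Changing one triple changes the number of such indices by at most one, so whp this number is of order $n$. By Lemma A.1(c), whp one of them lies on no short cycle of $M_2$.

If $|V(F_1)|$ is odd, add the two triples of that index to $F_1$. The resulting stopping set $F$ covers an even number of indices and satisfies (ii). Conditions (i), (iii) and (iv) hold whp by (R1) and Lemma A.1.

*Step 3: separation of the coordinates.* Condition on $M_2$ and set $V=V(F)$. Reveal the remaining triples one at a time, adding to $F$ those contained in $V$. For a pair $J=\{i,j\}\subset V$, let $K_J$ be the kernel of the restriction of the current form $\Omega$ to the hyperplane
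$$H_J=\{y\in\mathbb R^V:\ y_i=y_j\}.$$
The space $K_J$ contains $\mathbf 1$. Its dimension is odd and never increases. Initially it is at most $2n/L+1$, by Lemma 6.2. For $y\in K_J$, the vector $wA_F(y)$ is supported on $J$, so Lemma 6.3 applies to $y$.

Suppose $\dim K_J\ge3$, and choose independent vectors $\mathbf 1,x,y$ in $K_J$. By Lemma 6.3, every line of the plane misses the point $(x_v,y_v)$ for more than $\alpha n$ indices $v\in V$. Choosing three indices successively, we find at least $(\alpha n)^3/6$ triples $e\subset V$ with $A_e(x)y\ne0$. The next triple is one of them with probability at least $\alpha^3$.

Adding such a triple lowers $\dim K_J$. To see this, let $K'$ be a complement of $K_J$ in $H_J$, so that $\Omega$ is nondegenerate on $K'$. Give $e$ a variable weight $z$. The determinant of the new form on $K'\oplus\operatorname{span}(x,y)$ is
$$z^2\,(A_e(x)y)^2\det(\Omega|_{K'})+O(z^3).$$
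The rank on $H_J$ thus increases for small $z\neq 0$, and hence for generic weights.

Each such success lowers $\dim K_J$ by 2. So at most $n/L\le\gamma\alpha^3n/2$ successes are needed to reach $K_J=\mathbb R\mathbf 1$. There are $\gamma n+O(1)$ trials, and Chernoff's bound makes failure exponentially unlikely. By a union bound, whp $K_J=\mathbb R\mathbf 1$ at the end for all pairs $J$.

Since $|V|$ is even, the kernel of $\Omega$ on $\mathbb R^V$ has even dimension. It contains $\mathbf 1$, so it contains a nonconstant vector $x$. If $x_i=x_j$ for some $i\ne j$, then $x\in K_{\{i,j\}}$, which is impossible. So $x$ has distinct coordinates and $wA_F(x)=0$. Extend $x$ to $[n]$ by further distinct values. ∎

## 7. Accuracy of Multi-Quantile estimators

Let $\tau^2_{opt}(M)$ be the minimum of $w\Lambda(\xi)w^*$ over real weights with sum 1. It is defined even when $\Lambda(\xi)$ is singular. Each estimator returns $\xi$ at $x(\xi)$, so each row of $DA$ has inner product 1 with $x'(\xi)$. Theorem 2.1 then gives
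$$\tau^2_{opt}(M)=\min\{v\Sigma v^*:\ v\text{ in the row space of }A,\ v\cdot x'(\xi)=1\}.$$
Consequently, if $A$ has rank $n-2$, then $M$ is exactly as accurate as the set of all $\binom n3$ triples.

### 7.1. Random sets with full accuracy

**Theorem 7.1.** *Let $m_1$ be the first $m$ for which $M_{n,m}$ covers $[n]$. Whp, $A_{M_{n,m_1}}(x)$ has rank $n-2$ for every $x$ with distinct coordinates. For $m=\lfloor n(\log n+a)/3\rfloor$ with $a$ fixed, the probability that $M_{n,m}$ has this property tends to $\exp(-e^{-a})$.*

*Proof.* An uncovered index gives a third independent kernel vector. At the stated $m$, the number of uncovered indices is asymptotically Poisson with mean $e^{-a}$. So the second claim follows from the first. Moreover, whp $m_-\le m_1\le m_+$, where
$$m_-=\lfloor n(\log n-\log\log n)/3\rfloor,\qquad m_+=\lfloor n\log n\rfloor .$$

Suppose the rank is below $n-2$ at time $m_1$, and take a kernel vector $y\notin\operatorname{span}(\mathbf 1,x)$. The points $(x_v,y_v)$ are distinct and not all collinear, but every drawn triple is collinear.

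A family of $h$ polynomials of degree at most $d$ in $k$ variables has at most $\binom{hd+k}{k}$ zero patterns (Rónyai, Babai and Ganapathy, 2001). So there are at most $n^{6n}$ possibilities for the set of collinear triples of $n$ points. Put $\rho=e^{-20}$. Since $n^{6n}\rho^{m_-}\to0$, whp no such set of density at most $\rho$ contains the first $m_-$ triples.

We may therefore assume that the collinear triples have density above $\rho$. Averaging over pairs yields a line containing at least $\rho n$ of the points. Let $S$ be the set of indices off this line, and put $k=|S|$, so that $1\le k\le(1-\rho)n$. No drawn triple meets $S$ in exactly one index.

For fixed $S$, a uniform triple does so with probability $p_k=k\binom{n-k}2/\binom n3$. We take a union bound over $S$ in three ranges.

- If $k\ge n^{1-\rho^2/2}$, then $\binom nk e^{-m_-p_k}\le n^{-(\rho^2/2-o(1))k}$.
- If $\log^2n\le k<n^{1-\rho^2/2}$, then $\binom nke^{-m_-p_k}\le(2\log n)^k/k!$.
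- If $k<\log^2n$, we also use that $S$ is covered. At least $j=\lceil k/3\rceil$ of the first $m_+$ triples must meet $S$ in two or more indices. The bound becomes
$$\binom nk\Big(\frac{3k^2m_+}{n^2}\Big)^{j}e^{-(m_--j)p_k}\le(2\log n)^k\Big(\frac{3\log^5n}{n}\Big)^{k/3}.$$

In each range the sum over $k$ tends to 0. ∎

### 7.2. Practical choice of robust sets

Uniform sampling thus loses robustness long before it reaches full rank. Stopping below $c_*$ nevertheless costs nothing in the limit.

**Corollary 7.2.** *Let $q_i=i/(n+1)$ and $M=M_{n,\lfloor cn\rfloor}$ with $0<c<c_*$. Then whp $M$ is robust. For each $\xi$, $\tau^2_{opt}(M)$ converges in probability to the infimum of $\tau^2_{opt}$ over all finite sets of percentile triples.*

*Proof.* Robustness is Theorem 5.1. Fix finitely many percentile triples and weights whose variance is within $\varepsilon$ of the infimum. This variance is continuous in the percentiles. Whp $M$ contains a triple in a prescribed neighborhood of each of the fixed triples. ∎

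A non-uniform draw gives both robustness and full accuracy for every $n$.

**Proposition 7.3.** *For each $1<j<n$, choose any triple $\{i<j<k\}$ with middle index $j$. These $n-2$ triples form a universally robust set.*

*Proof.* Let $x$ be increasing, and suppose $A_M(x)y=0$ with $y_1=y_n=0$. Each interior $y_j$ is a strict convex combination of $y_i$ and $y_k$, where $k>j$. So the last index at which $y$ attains its maximum is not interior. The same holds for the minimum. Hence $y=0$, and columns $2,\dots,n-1$ form an invertible matrix. ∎

Our results concern invertibility only. They give no bound on the condition number of $\Lambda(\xi)$, and they leave open the behavior at $c=c_0$ and $c=c_*$.

## APPENDIX (A): Estimates for sparse random sets of triples

**Lemma A.1.** *Let $M=M_{n,m}$ with $m\le n$.*

*(a) There is an absolute constant $\delta>0$ such that whp every $E\subset M$ with $|E|\le\delta n$ satisfies $|V(E)|\ge1.98|E|$. Consequently, whp every stopping set covers at least $\delta n$ indices.*

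*(b) For each $\beta>0$ there is $\alpha>0$ such that whp every set of at most $\alpha n$ indices meets fewer than $\beta n$ triples.*

*(c) For fixed $L$, the expected number of cycles with at most $L$ triples is bounded.*

*Proof.* (a) Let $t\le n/2$ and $v=\lfloor1.98t\rfloor$. The probability that some $t$ triples lie within $v$ indices is at most
$$\binom mt\binom nv\Big(\frac vn\Big)^{3t}\le\big(50\,(t/n)^{0.02}\big)^t .$$
If $50\,\delta^{0.02}\le1/2$, the sum over $1\le t\le\delta n$ tends to 0 by dominated convergence. A stopping set $F$ has $|V(F)|\le1.5|F|$, so whp it has more than $\delta n$ triples. Any $\lfloor\delta n\rfloor$ of these cover at least $\delta n$ indices.

(b) A uniform triple meets a given set of at most $\alpha n$ indices with probability at most $3\alpha$. The failure probability is thus at most $2^{n+m}(3\alpha)^{\beta n}$, which tends to 0 for small $\alpha$.

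(c) The expected number of cycles with $\ell$ triples is at most $m^\ell n^\ell\big(6/(n(n-1))\big)^\ell$. ∎
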